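\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,hyperref}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Ch}{\mathcal{U}}
\newcommand{\Pol}{\mathcal{P}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\Vol}{Vol}

\title{Learning Group-Invariant Manifolds and Their Diffusion Geometry\\ from Noisy Projections}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
\noindent We study a data manifold $\M$, invariant under a compact Lie group $K$, whose points are seen only through a linear projection and Gaussian noise of arbitrarily high level $\sigma$. The main example is the conformation manifold of a flexible molecule, imaged at unknown orientations. For generic band-limited manifolds with enough channels, we prove that $\M$ is the zero set of an explicit $K$-invariant quartic built from four moments of the observations. From $N$ observations we then recover $\M$, all of its Laplace--Beltrami eigenvalues (in relative error), and its heat kernel at the rate $\sigma^4/\sqrt{N}$. The estimator is not given the dimension or topology of $\M$, or the joint law of orientations and conformations. Three moments do not suffice, and the rate is optimal. The results cover signals on any compact Lie group. They also cover tomographic projection at band limit $L$, where order $\sqrt{L}$ radial shells are enough.
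\end{abstract}

\section{Introduction}

Diffusion maps \cite{CL} describe a data manifold $\M$ by the eigenvalues and the heat kernel of its Laplace--Beltrami operator $\Delta_\M$. These are usually estimated with a graph Laplacian built on samples $x_1,\dots,x_N\in\M$, a procedure whose spectral convergence has been studied in depth \cite{CGT,CW,GLV}. When $\M$ is invariant under a compact Lie group $K$, the graph can be enlarged to contain the whole orbit of every sample. Landa and Shkolnisky \cite{LS} did this for $\mathrm{SO}(2)$. Hoyos and Kileel \cite{HK} and Rosen et al.\ \cite{RHCKS} treated general $K$ and showed that $\dim\M-\dim K$ replaces $\dim\M$ in the pointwise convergence rate; see also \cite{RCS,Vig}.

The application named first in \cite{HK} is to map the conformation space of a molecule from electron tomography data. In that problem, and in cryo-electron microscopy (cryo-EM), no point of $\M$ is observed. The data are
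\begin{equation}\label{eq:data}
y_i=Px_i+\sigma\xi_i,\qquad i=1,\dots,N,
\end{equation}
where $x_i\in\M$ is the molecule in an unknown conformation and orientation, $P$ is a projection that breaks the symmetry, and $\sigma\xi_i$ is strong Gaussian noise. The affinities between orbits cannot be computed from such data, and perturbation bounds for small noise \cite{AA} do not apply. Can the geometry of $\M$ still be learned, and how many observations does it take?

Some structure is needed for a polynomial rate, since a manifold that is only smooth can be estimated in Gaussian noise only at a logarithmic rate \cite{GPVW}. The theory of \eqref{eq:data} therefore works with generic band-limited signals, and it has concentrated on one orbit or finitely many \cite{BBKNPW,FLSWX,SKKLS}. Recently Balanov et al.\ \cite{BBEKKS} proved, under an additional hypothesis on the model, that three projected moments determine one generic structure when the orientations are uniform. They list nonuniform orientations and heterogeneity as open directions. For continuous families, covariance and graph methods take the orientations as given \cite{KKS,MHAS}, and the guarantee in \cite{GPYU} rests on matching the entire law of the images. Lo and Khoo \cite{LK} use moments to recover piecewise linear curves, with no group and no projection.

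This paper answers the question for generic band-limited manifolds of any dimension. In Section~\ref{sec:quartic} we form a quartic polynomial from the first four moments of $Px_i$, by integrating over $K$. Theorem~\ref{thm:quartic}, the central result, says that this quartic is comparable to the squared distance to $\M$. In Section~\ref{sec:rate} we deduce Theorem~\ref{thm:rate}: the manifold, its spectrum and its heat kernel can be estimated with error $O(\sigma^4/\sqrt N)$. Neither exponent depends on $\dim\M$ or on $K$. The orientations may be nonuniform and may depend on the conformation in an unknown way. Theorem~\ref{thm:lower} gives matching lower bounds. Thus, when the shape of the ensemble is not known beforehand, the sample complexity is of order $\sigma^8$.

Reading equations from the kernel of a moment matrix is a known idea \cite{PPL}, and Gonz\'alez-Sanz et al.\ \cite{GMSS} showed how to debias it under Gaussian noise. We also borrow the common-lines principle \cite{vH} and the description of a manifold as a ridge \cite{GPVW2,FMN}. What is new is that \emph{quadratic} equations already cut out the projected manifold, even when an observation has only about the square root of the number of degrees of freedom of a band-limited function on $\M$. For tomography, the proof is a unique continuation argument for a discrete wave equation satisfied by products of Wigner functions.

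\section{Setting}

For a subset $A$ of a Euclidean space, let $\Pol_k(A)$ be the space of restrictions to $A$ of real polynomials of degree at most $k$. A submanifold $A$ is \emph{defined in degree $k$} if the polynomials of degree at most $k$ that vanish on $A$ have common zero set $A$, and their differentials at each $a\in A$ have common kernel $T_aA$. Every nonsingular real algebraic set is defined in some degree. Compact groups of orthogonal matrices are such sets.

Let $K$ be a compact group of orthogonal matrices acting on a domain $\Omega$. A signal with $S$ channels and band limit $L\ge1$ is an element of $V=\Pol_L(\Omega)^S$. We give $V$ the invariant $L^2$ inner product and the action $(\kappa\cdot x)(\omega)=x(\kappa^{-1}\omega)$. The measurement is restriction to a window $\Gamma\subseteq\Omega$, that is, $Px=x|_\Gamma$. We identify the range of $P$ with $\R^m$ by any choice of linear coordinates. Two models are treated together.
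\begin{itemize}
\item[(G)] \emph{General groups.} The group $K$ is arbitrary and $\Omega=K$. The window is any nonempty set for which the elements $\omega^{-1}\omega'$, with $\omega,\omega'\in\Gamma$, generate a dense subgroup. It may be all of $K$ or a finite set. Put $\gamma=\dim K$.
\item[(T)] \emph{Tomography.} Here $K=\mathrm{O}(3)$, $\Omega=\mathbb{S}^2$, and $\Gamma$ is the equator, so $m=S(2L+1)$. Put $\gamma=1$.
\end{itemize}
By the Fourier slice theorem, (T) is the spherical shell model of cryo-EM \cite{BBKNPW} in real form, with one channel for each radial shell. A tilt series contains a projection image, so our upper bounds apply to tilt series as well. Taking $\mathrm O(3)$ accounts for the fact that projections do not reveal handedness.

The conformations are indexed by a compact nonsingular real algebraic set $Z$ of dimension $q$. Every closed smooth manifold is diffeomorphic to such a set, by the Nash--Tognoli theorem \cite[Chapter 14]{BCR}. In the spirit of the hyper-molecules of \cite{LedS}, we take a polynomial map $c\colon Z\to V$ of degree at most $p\geq1$ and set
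\[
\M=K\cdot c(Z),\qquad d=q+\dim K\ge1 .
\]
The map $c$ is a list of channels $c_1,\dots,c_S$ in $\Ch=\Pol_p(Z)\otimes\Pol_L(\Omega)$. We write $\Sigma(z,\omega)=c(z)(\omega)\in\R^S$. A property holds for \emph{generic} $c$ if it holds outside a proper algebraic subset of $\Ch^S$. We assume that $p$ and $L$ are large enough for $Z$ to be defined in degree $2p$ and $\Omega$ in degree $2L$, and that
\begin{equation}\label{eq:channels}
S\ \ge\ C_0\sqrt{p^{\,q}L^{\gamma}},
\end{equation}
where $C_0$ depends only on $Z$ and $K$. In cryo-EM the number of shells is proportional to $L$. Hence \eqref{eq:channels} holds at high resolution even if $\dim\Pol_p(Z)\asymp p^q$, the number of modes of variability, is a small multiple of $L$.

In \eqref{eq:data}, the $x_i$ are independent with an unknown law $\mu$ on $\M$, and the $\xi_i$ are independent standard Gaussian vectors, independent of the $x_i$. The level $\sigma\ge1$ is known. We assume that $\mu$ is \emph{nondegenerate}: a polynomial of degree at most two that vanishes on the support of $P_*\mu$ vanishes on $P\M$. By analyticity, it is enough that the support of $\mu$ have positive volume in each connected component of $\M$. In model (T), one component from each mirror pair is enough.

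The letter $C$ denotes positive constants that do not depend on $N$ or $\sigma$. For spaces of functions $\mathcal B$ and $\mathcal B'$, we write $\mathcal B\mathcal B'$ for the span of all products. We use the dimension theory of semialgebraic sets \cite{BCR}, including the fact that a semialgebraic set of measure zero lies in a proper algebraic subset.

\section{The $K$-invariant quartic and its zero set}\label{sec:quartic}

Let $\Psi(y)$ be the vector of monomials of degree at most two in $y\in\R^m$. The matrix
\[
H=\int\Psi(Px)\Psi(Px)^{\top}\,d\mu(x)
\]
consists of the moments of $P_*\mu$ of order at most four. Let $\Pi$ be the orthogonal projector onto its kernel. With $d\kappa$ the Haar probability measure, define the \emph{$K$-invariant quartic}
\begin{equation}\label{eq:F}
F(x)=\int_K\big\|\Pi\,\Psi\big(P(\kappa\cdot x)\big)\big\|^2\,d\kappa,\qquad x\in V .
\end{equation}

\begin{theorem}\label{thm:quartic}
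There is a constant $C_0=C_0(Z,K)$ such that, under \eqref{eq:channels}, the following holds for generic $c$ in both models. The set $\M$ is a compact real analytic manifold of dimension $d$ on which $K$ acts freely. For every nondegenerate $\mu$ and every $R>0$ there is $C$ such that
\begin{equation}\label{eq:main}
C^{-1}\dist(x,\M)^2\le F(x)\le C\dist(x,\M)^2\qquad\text{for }\|x\|\le R.
\end{equation}
In particular, the first four moments of $P_*\mu$ determine $\M=F^{-1}(0)$. Moreover, any law on $V$ that has $K$-invariant support and the same first four projected moments is supported in $\M$.
\end{theorem}

\begin{proof}
We first fix notation. In model (G) put $\X=Z\times K$ and $\Gamma_0=\{\mathrm{Id}\}$. In model (T) put $\X=Z\times\mathrm{SO}(3)$ and $\Gamma_0=\Gamma$. For $h\in\Ch$ and $\omega\in\Gamma_0$, define a function on $\X$ by $h_\omega(z,\kappa)=h(z,\kappa\omega)$. Let $\A_1$ be the span of these functions and let $\A_2=\A_1\A_1$. Note that $1\in\A_1\subseteq\A_2$. For $s\le S$ and $u\in\X$, set
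\begin{align*}
\W_s&=\spn\{(c_a)_\omega: a\le s,\ \omega\in\Gamma_0\},\\
\Phi_s&=\{\phi\in\A_2^*:\phi(1)=1,\ \phi(w^2)=\phi(w)^2\text{ for all }w\in\W_s\},\\
\Phi_s(u)&=\{\psi\in\A_2^*:\psi(1)=0,\ \psi(w^2)=2w(u)\psi(w)\text{ for all }w\in\W_s\}.
\end{align*}
Lemma~\ref{lem:seed} below gives an integer $s$ with $d<s\le C(Z,K)\sqrt{p^qL^\gamma}$ such that, for generic $c_1,\dots,c_s$,
\begin{equation}\label{eq:seed}
\W_s\W_s=\A_2,\qquad \dim\Phi_s\le9s,\qquad \dim\Phi_s(u)\le9s\ \text{ for all }u\in\X .
\end{equation}
Choose $C_0$ so that \eqref{eq:channels} implies $S\ge11s$. The rest of the argument has four steps.\\

\noindent\underline{Step 1:} The space $\Ch$ contains the coordinate functions of $Z\times\Omega$. So for two distinct points, the condition that $\Sigma$ takes the same value at both has codimension $S$ in $\Ch^S$. The same is true of the condition that $d\Sigma$ kills a given nonzero tangent vector. Since $S>2\dim(Z\times\Omega)$, Whitney's dimension count shows that $\Sigma$ is an embedding for generic $c$.

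It follows that $(z,\kappa)\mapsto\kappa^{-1}\cdot c(z)=\Sigma(z,\kappa\,\cdot)$ is an analytic embedding of $Z\times K$ with image $\M$. This proves the first assertion. The map
\[
\iota(z,\kappa)=\Sigma(z,\kappa\,\cdot)|_{\Gamma_0}
\]
is likewise an embedding of $\X$. In model (T) this uses that a rotation is determined by its first two columns. The coordinates of $\iota$ span $\W_S$.\\

\noindent\underline{Step 2:} Call $\phi\in\Phi_s$ \emph{genuine} if it agrees on $\A_1$ with evaluation at a point of $\X$. Call $\psi\in\Phi_s(u)$ genuine if it agrees on $\A_1$ with differentiation along a vector of $T_u\X$. We claim that, for generic $c$, all elements of $\Phi_S$ and of every $\Phi_S(u)$ are genuine.

Suppose first that $\phi\in\Phi_s$ satisfies $\phi(h_\omega^2)=\phi(h_\omega)^2$ for \emph{all} $h\in\Ch$ and $\omega\in\Gamma_0$. By polarization, $\phi(h_\omega h'_\omega)=\phi(h_\omega)\phi(h'_\omega)$. Applying $\phi$ to each coordinate function, put $z^*=\phi(z)$ and $\theta(\omega)=\phi(\kappa\omega)$. Induction on the degree of a monomial gives
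\[
\phi\big(f(z,\kappa\omega)\big)=f\big(z^*,\theta(\omega)\big)
\]
for every polynomial $f$ of bidegree at most $(p,L)$. One more product extends this to bidegree $(2p,2L)$. Taking for $f$ the equations of $Z$ and $\Omega$, we find $z^*\in Z$ and $\theta(\omega)\in\Omega$. In model (G), put $\kappa^*=\theta(\mathrm{Id})$. In model (T), $\theta$ is the restriction of a linear map on the equatorial plane that preserves unit length, so it is the restriction of some $\kappa^*\in\mathrm{SO}(3)$. In both cases $\phi$ agrees on $\A_1$ with evaluation at $(z^*,\kappa^*)$.

Next suppose that $\psi\in\Phi_s(u)$, with $u=(z_0,\kappa_0)$, satisfies $\psi(h_\omega^2)=2h_\omega(u)\psi(h_\omega)$ for all $h$ and $\omega$. Put $\dot z=\psi(z)$ and $\dot\theta(\omega)=\psi(\kappa\omega)$. The same induction gives
\[
\psi\big(f(z,\kappa\omega)\big)=df_{(z_0,\kappa_0\omega)}\big(\dot z,\dot\theta(\omega)\big).
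\]
Hence $\dot z$ is tangent to $Z$ and $\dot\theta(\omega)$ is tangent to $\Omega$. In model (G) this says that $\psi$ is genuine. In model (T), $\dot\theta$ is linear and $\langle\omega,\kappa_0^\top\dot\theta(\omega)\rangle=0$ on the equatorial plane. Thus $\kappa_0^\top\dot\theta$ extends to a skew-symmetric matrix, and again $\psi$ is genuine.

Now fix $c_1,\dots,c_s$ satisfying \eqref{eq:seed}, and let $\phi\in\Phi_s$ be not genuine. By what we just showed, $\phi$ can belong to $\Phi_S$ only if each of $c_{s+1},\dots,c_S$ lies in the zero set of a nonzero quadratic form on $\Ch$. The same holds for each pair $(u,\psi)$ with $\psi\in\Phi_s(u)$ not genuine. These $\phi$ and $(u,\psi)$ form semialgebraic sets of dimension at most $9s+d$. Therefore the tuples $(c_{s+1},\dots,c_S)$ for which one of them survives form a set of dimension at most
\[
9s+d+(S-s)(\dim\Ch-1)<(S-s)\dim\Ch .
\]
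The exceptional set in $\Ch^S$ is semialgebraic, and it has measure zero by Fubini's theorem. This proves the claim.\\

\noindent\underline{Step 3:} We show that $P\M$ is defined in degree two. Let $\mathcal I$ be the space of polynomials of degree at most two vanishing on $\iota(\X)$. By \eqref{eq:seed}, the map $Q\mapsto Q\circ\iota$ sends the polynomials of degree at most two onto $\A_2$, with kernel $\mathcal I$.

If $y$ is a common zero of $\mathcal I$, then $\phi(Q\circ\iota)=Q(y)$ defines an element of $\Phi_S$. It is genuine, and taking $Q$ linear gives $y\in\iota(\X)$. If $dQ_{\iota(u)}(v)=0$ for all $Q\in\mathcal I$, then $\psi(Q\circ\iota)=dQ_{\iota(u)}(v)$ defines an element of $\Phi_S(u)$. It is genuine, so $v\in d\iota(T_u\X)$. Thus $\iota(\X)$ is defined in degree two.

In model (T), reflection in the equatorial plane fixes $\Gamma$ pointwise, so $P\M=\iota(\X)$. In model (G), fix $\omega_0\in\Gamma$. The points of $P\M$ are the functions $y(\omega)=\Sigma(z,\kappa\omega_0^{-1}\omega)$ with $(z,\kappa)\in\X$, and $y(\omega_0)=\iota(z,\kappa)$. Each coordinate of $y$, as a function of $(z,\kappa)$, lies in $\A_1$. By \eqref{eq:seed} it is a quadratic polynomial in $y(\omega_0)$. So $P\M$ is the graph of a quadratic map over $\iota(\X)$, and it too is defined in degree two.\\

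\noindent\underline{Step 4:} We have $a^\top Ha=\int(a^\top\Psi(Px))^2d\mu$. Since $\mu$ is nondegenerate, $\ker H$ consists exactly of the coefficient vectors of the polynomials of degree at most two that vanish on $P\M$. By Step 3, the map $\Pi\Psi$ has zero set $P\M$, and its differential is injective on every normal space of $P\M$. By compactness, $\|\Pi\Psi(y)\|$ is comparable to $\dist(y,P\M)$ on bounded sets.

The functions $\kappa\mapsto\Pi\Psi(P(\kappa\cdot x))$ lie in a finite-dimensional space, on which the $L^2$ and supremum norms are equivalent. Hence, for $\|x\|\le R$, the number $F(x)^{1/2}$ is comparable to
\begin{equation}\label{eq:delta}
\delta(x)=\max_{\kappa\in K}\dist\big(P(\kappa\cdot x),P\M\big).
\end{equation}
Invariance of $\M$ gives $\delta(x)\le C\dist(x,\M)$. The reverse inequality is Lemma~\ref{lem:glue} below. This proves \eqref{eq:main}.

Finally, if $\mu'$ has the same four projected moments, then $\int\|\Pi\Psi(Px)\|^2d\mu'=\operatorname{tr}(\Pi H)=0$. So $\Pi\Psi\circ P$ vanishes on the support of $\mu'$. If that support is invariant, $F$ vanishes on it.
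\end{proof}

We now prove the lemmas. The first finds a small space of polynomials whose products give all polynomials of twice the degree. It adapts the classical construction of additive bases from an interval and an arithmetic progression \cite{Roh}.

\begin{lemma}\label{lem:sqrt}
Let $Z$ be a real algebraic set of dimension $q$. For every $p\ge1$ there is a subspace $\mathcal B\subseteq\Pol_p(Z)$ with $\mathcal B\mathcal B=\Pol_{2p}(Z)$ and $\dim\mathcal B\le C(Z)\,p^{q/2}$.
\end{lemma}

\begin{proof}
If $q=0$ or $p$ is bounded, take $\mathcal B=\Pol_p(Z)$. So let $q\ge1$ and let $p$ be large. The graded algebra $\bigoplus_k\Pol_k(Z)$ is generated in degree one and has Krull dimension $q+1$. By Noether normalization it is a finite module over $\R[u_0,\dots,u_q]$, for some $u_j$ of degree one. Thus $\Pol_{2p}(Z)$ is spanned by elements $gu^\alpha$, where $g$ is one of finitely many homogeneous generators and $|\alpha|=2p-\deg g$.

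Fix such an element. After relabeling, $\alpha_0$ is the largest exponent, so $\sum_{j\ge1}\alpha_j\le2pq/(q+1)$. Put $a=\lfloor p/(q(q+1))\rfloor$ and $b=\lceil\sqrt p\,\rceil$. For $j\ge1$ write $\alpha_j=\beta_j+\beta_j'$, where $\beta_j$ is a nonnegative multiple of $b$ and
\[
\beta_j'=a\lfloor\alpha_j/(2a)\rfloor+\rho_j,\qquad0\le\rho_j<b.
\]
Then $\beta_j\le\alpha_j/2+a$ and $\beta_j'\le\alpha_j/2+b$. Summing over $j\geq 1$ gives
\[
|\beta|\le\frac{pq}{q+1}+qa\le p,\qquad|\beta'|\le\frac{pq}{q+1}+qb\le p-\deg g .
\]
Hence $gu^\alpha$ is the product of $u^\beta u_0^{p-|\beta|}$ and $gu^{\beta'}u_0^{p-\deg g-|\beta'|}$, both of degree $p$. There are at most $(p/b+1)^q$ choices of $\beta$ and $(p/a+1)^qb^q$ choices of $\beta'$. Both numbers are $O(p^{q/2})$. Let $\mathcal B$ be the span of all these factors, over all $g$ and all relabelings.
\end{proof}

In model (T), Lemma~\ref{lem:sqrt} applied to the sphere would call for order $L$ shells. To reach $\sqrt L$ we use the angular frequencies inside each image. Let $\omega_t=(\cos t,\sin t,0)$, and for $h\in\Ch\otimes\mathbb C$ put
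\[
h^{(k)}=\frac1{2\pi}\int_0^{2\pi}h_{\omega_t}\,e^{-\mathrm{i}kt}\,dt .
\]
This function on $\X$ is zero unless $|k|\le L$. Let $\W^k$ be the complex span of $c_1^{(k)},\dots,c_s^{(k)}$. Let $\A_2^j$ be the complex span of all products $h^{(k)}\tilde h^{(j-k)}$ with $h,\tilde h\in\Ch$. The complexifications of $\W_s$ and $\A_2$ are $\sum_k\W^k$ and $\sum_j\A_2^j$.

\begin{lemma}\label{lem:wave}
In model (T), let $s\ge C(Z)\sqrt{p^qL}$ and let $c_1,\dots,c_s$ be generic. Then:
\begin{enumerate}[(i)]
\item $\A_2^j=\sum_k\W^k\W^{j-k}$ for all $|j|\le2L$;
\item if $j$ is even and $|j|<2L$, the term $k=j/2$ may be omitted from the sum in (i);
\item if $0\le j\le2L-9$, the two terms $k=L$ and $k=j-L$ may be omitted from the sum in (i).
\end{enumerate}
\end{lemma}

\begin{proof}
Each assertion says that a matrix whose entries are polynomials in $c_1,\dots,c_s$ has rank $\dim\A_2^j$. A polynomial that is nonzero at a complex point is nonzero at generic real points. So it suffices to give one list of at most $s$ complex channels for which the assertions hold.\\

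\noindent\underline{Step 1:} We choose the channels. Let $Y_{\ell n}$ be the spherical harmonics. Define the Wigner matrices by $Y_{\ell n}(\kappa\omega)=\sum_kD^\ell_{nk}(\kappa)Y_{\ell k}(\omega)$; see \cite{VMK} for the standard facts used here. On the equator, $Y_{\ell k}(\omega_t)$ is a multiple of $e^{\mathrm ikt}$, and it is nonzero exactly when $k\equiv\ell$. All congruences are modulo 2. Hence, for $|k|\le\ell$, the function $Y_{\ell n}^{(k)}$ is a nonzero multiple of $D^\ell_{nk}$ if $k\equiv\ell$, and is zero otherwise.

Put $b=\lceil\sqrt L\,\rceil$. Let $B_0$ be the set of integers $n\in[-L,L]$ such that $|n|\ge L-b$ or $b$ divides $n$. Let $B$ be the set of integers in $[-L,L]$ within distance 4 of $B_0$. Then $|B|\le C\sqrt L$. Take the channels
\[
g\,(Y_{Ln}+Y_{L-1,n}),\qquad n\in B,
\]
where $g$ runs over a basis of the space $\mathcal B$ of Lemma~\ref{lem:sqrt}, and $Y_{L-1,\pm L}=0$.

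Fix $j$. Let $\ell=L$ if $j$ is even and $\ell=L-1$ if $j$ is odd. For $|\nu|\le L+\ell$, let $I_\nu$ be the integer interval $\{n:|n|\le L,\ |\nu-n|\le\ell\}$, and put
\[
X^\nu_{nk}=D^L_{nk}\,D^\ell_{\nu-n,\,j-k},\qquad n\in I_\nu,\quad k\in I_j .
\]
By the Clebsch--Gordan decomposition, these functions together span $\spn\{D^J_{\nu j}:|j|\le J\le L+\ell,\ |\nu|\le J\}$. Now $\A_2^j$ lies in the tensor product of this space with $\Pol_{2p}(Z)$. Indeed, it is built from products of Wigner functions of degrees $\ell_1,\ell_2\le L$ with $\ell_1+\ell_2\equiv j$, and so $\ell_1+\ell_2\le L+\ell$.

Call $k\in I_j$ \emph{available} if $k\equiv L$ and the term $k$ has not been omitted. Both endpoints of $I_j$ are congruent to $L$. If $k$ is available and $n,\nu-n\in B$, then the sum in question contains $\Pol_{2p}(Z)X^\nu_{nk}$. It therefore suffices to prove the following for each $\nu$: a linear functional that kills these particular $X^\nu_{nk}$ kills all $X^\nu_{nk}$. Let $f_{nk}$ be the value of such a functional on $X^\nu_{nk}$, and set $f_{nk}=0$ outside $I_\nu\times I_j$. We refer to $n$ as the row and $k$ as the column.

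There is $n_0\in I_\nu$ with $n_0,\nu-n_0\in B_0$. To see this, assume $\nu\ge0$ by symmetry. The set $B_0\cap[-\ell,\ell]$ contains $\pm\ell$ and has gaps of at most $b$. Also $-\ell-1\le\nu-L\le\ell$. So the set contains some $n'\in[\nu-L,\nu-L+b]$, and $n_0=\nu-n'\in[L-b,L]$ works. Define the nested sets of rows $\mathcal R_i=[n_0-i,n_0+1+i]$. By the definition of $B$,
\begin{equation}\label{eq:known}
f_{nk}=0\qquad\text{for }n\in\mathcal R_3\text{ and all available }k.
\end{equation}

\noindent\underline{Step 2:} We derive the wave equation. Let $J_\pm$ and $J_3$ be the ladder and weight operators. The invariant operator $J_+\otimes J_-+J_-\otimes J_++2J_3\otimes J_3$ commutes with $D^L(\kappa)\otimes D^\ell(\kappa)$. Take the entry of this identity with indices $(n,\nu-n)$ and $(k,j-k)$, and apply the functional. For $(n,k)\in I_\nu\times I_j$ we obtain
\begin{equation}\label{eq:wave}
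a_n^+f_{n+1,k}+a_n^-f_{n-1,k}+2n(\nu-n)f_{nk}
=b_k^+f_{n,k+1}+b_k^-f_{n,k-1}+2k(j-k)f_{nk}.
\end{equation}
The coefficients $a_n^\pm$ and $b_k^\pm$ are products of two ladder coefficients. So $a_n^\pm$ is independent of $k$ and is nonzero when $n\pm1\in I_\nu$. Likewise $b_k^\pm$ is independent of $n$ and is nonzero when $k\pm1\in I_j$. This yields a rule: \emph{if $f$ vanishes at a site of $I_\nu\times I_j$ and at three of its four neighbors, it vanishes at the fourth.} In particular, if $f$ vanishes on the two rows of $\mathcal R_0$, it vanishes everywhere.\\

\noindent\underline{Step 3:} We show that $f$ vanishes on the rows of $\mathcal R_0$.

In case (i), every column $k\equiv L$ is available. Fix $n\in\mathcal R_2\cap I_\nu$. Start at an endpoint of $I_j$, whose outer neighbor is zero, and apply the rule at the available columns in turn. By \eqref{eq:known}, the whole row vanishes. The same argument covers case (ii) when $j/2\not\equiv L$.

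In case (ii) with $j/2\equiv L$, exactly one column $k_*\equiv L$ is unavailable, namely $k_*=j/2$. The same is true in case (iii) with $j$ odd, where $I_j=[j-L+1,L]$ and $k_*=L$. In both situations $|I_j|\ge3$. Work inward as before from each endpoint different from $k_*$. This shows that $f_{nk}=0$ for $n\in\mathcal R_2$ and all $k\ne k_*$. The rule at a column adjacent to $k_*$ then gives $f_{nk_*}=0$ for $n\in\mathcal R_1$.

It remains to treat case (iii) with $j$ even, so that $j\le2L-10$. Now $I_j=[j-L,L]$ and both endpoints are unavailable. Put $k=L-4$. The columns $k-2,k,k+2$ are available, and $2k\ne j$. Equation \eqref{eq:wave} at column $k$ gives
\[
f_{n,k+1}=\rho f_{n,k-1}\quad\text{for }n\in\mathcal R_2,\qquad\text{where }\rho=-b_k^-/b_k^+\ne0 .
\]
For $n\in\mathcal R_1\cap I_\nu$, subtract $\rho$ times \eqref{eq:wave} at $(n,k-1)$ from \eqref{eq:wave} at $(n,k+1)$. The left sides cancel. What remains is
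\[
0=\big[2(k+1)(j-k-1)-2(k-1)(j-k+1)\big]f_{n,k+1}=4(j-2k)f_{n,k+1}.
\]
So the columns $k\pm1$ vanish on $\mathcal R_1$. Applying the rule at the available columns, this time outward, shows that every column other than the two endpoints vanishes on $\mathcal R_1$. The rule at the columns $L-1$ and $j-L+1$ then shows that the endpoints vanish on $\mathcal R_0$.
\end{proof}

\begin{lemma}\label{lem:seed}
In both models there is an integer $s$ with $d<s\le C(Z,K)\sqrt{p^qL^\gamma}$ such that \eqref{eq:seed} holds for generic $c_1,\dots,c_s$.
\end{lemma}

\begin{proof}
If $\W_s\W_s=\A_2$, then an element of $\Phi_s$ or of $\Phi_s(u)$ is determined by its restriction to $\W_s$. We use this in both models.

In model (G), we have $\A_2=\Pol_{2p}(Z)\otimes\Pol_{2L}(K)$. Apply Lemma~\ref{lem:sqrt} to $Z$ and to $K$, and take the tensor product of the two subspaces. This gives a list of at most $C\sqrt{p^qL^{\dim K}}$ channels with $\W_s\W_s=\A_2$, and we pad the list so that $s>d$. The equality is a full rank condition, so it holds generically. Since $\dim\W_s\le s$, both dimensions in \eqref{eq:seed} are at most $s$.

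In model (T), take $s>d$ as in Lemma~\ref{lem:wave}. Part (i) gives $\W_s\W_s=\A_2$. Let $\mathcal Y\subseteq\mathbb C^{s(2L+1)}$ be the cone of vectors $(y_{ak})$ that satisfy all homogeneous quadratic relations among the functions $c_a^{(k)}$. Suppose that $y\in\mathcal Y$ is nonzero and $y_{a,\pm L}=0$ for all $a$. Choose $y_{ak}\ne0$ with $k$ maximal. Then $|k|<L$, and part (ii) gives
\[
\big(c_a^{(k)}\big)^2\in\sum_{i\ge1}\W^{k+i}\W^{k-i}.
\]
This relation forces $y_{ak}^2=0$, a contradiction. Thus $\mathcal Y$ meets a subspace of codimension $2s$ only at the origin, and $\dim_{\mathbb C}\mathcal Y\le2s$. The map $\phi\mapsto(\phi(c_a^{(k)}))$ is injective on $\Phi_s$. It takes values in the real points of $\mathcal Y$, meaning those with $y_{a,-k}=\overline{y_{ak}}$. Hence $\dim\Phi_s\le2s$.

For each $u\in\X$, the linear map $h\mapsto h^{(L)}(u)$ is nonzero on $\Ch$. Since $s>\dim\X$, a dimension count shows that, generically, for every $u$ there is $w_0\in\W^L$ with $w_0(u)\ne0$. Let $\psi$ belong to the complexification of $\Phi_s(u)$, and suppose it vanishes on $\W^k$ for all $k>L-9$. These are at most $9s$ linear conditions, so it suffices to show $\psi=0$.

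Let $-L\le k\le L-9$, and assume by downward induction that $\psi$ vanishes on $\W^{k'}$ for all $k'>k$. By part (iii), $\A_2^{L+k}$ is spanned by products $ww'$ whose factors have frequencies strictly between $k$ and $L$. Since $\psi(ww')=w(u)\psi(w')+w'(u)\psi(w)$, the functional $\psi$ vanishes on $\A_2^{L+k}$. For $w\in\W^k$ we then get $0=\psi(w_0w)=w_0(u)\psi(w)$. So $\psi$ vanishes on every $\W^k$, and therefore on $\A_2$.
\end{proof}

The last lemma of this section assembles the views of a signal into one point of $\M$. In model (T) it is a stable form of the common-lines principle.

\begin{lemma}\label{lem:glue}
Suppose that $\Sigma$ is an embedding and \eqref{eq:seed} holds. Then $\dist(x,\M)\le C\delta(x)$ for $\|x\|\le R$, with $\delta$ as in \eqref{eq:delta}.
\end{lemma}

\begin{proof}
Write $\delta=\delta(x)$. For every $\kappa\in K$ there is $(z_\kappa,\lambda_\kappa)\in Z\times K$ such that
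\begin{equation}\label{eq:local}
x(\omega)=\Sigma(z_\kappa,\lambda_\kappa\omega)+O(\delta)\qquad\text{for all }\omega\in\kappa\Gamma .
\end{equation}
We must find a single pair that works on all of $\Omega$.

In model (G), \eqref{eq:seed} provides quadratic maps $\zeta$ and $\theta$ on $\R^S$ with $\zeta(\Sigma(z,\omega))=z$ and $\theta(\Sigma(z,\omega))=\omega$. The entries of
\[
f(\omega)=\big(\zeta(x(\omega)),\ \theta(x(\omega))\,\omega^\top\big)
\]
lie in $\Pol_{2L+1}(K)$. By \eqref{eq:local}, $f=(z_\kappa,\lambda_\kappa)+O(\delta)$ on $\kappa\Gamma$. Consider the seminorm
\[
\sup\big\{|g(\kappa\omega)-g(\kappa\omega')|:\kappa\in K,\ \omega,\omega'\in\Gamma\big\}
\]
on the finite-dimensional space $\Pol_{2L+1}(K)$. If it vanishes, then $g$ is right-invariant under a dense subgroup, and so is constant. Therefore $f$ is uniformly within $O(\delta)$ of a constant, and all pairs $(z_\kappa,\lambda_\kappa)$ agree up to $O(\delta)$. The sets $\kappa\Gamma$ cover $K$, so any one of these pairs works.

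In model (T), use \eqref{eq:local} to choose for each $\omega$ a point $(z(\omega),\theta(\omega))\in Z\times\mathbb S^2$ with $x(\omega)=\Sigma(z(\omega),\theta(\omega))+O(\delta)$. Any two points $\omega,\omega'$ lie on a common great circle $\kappa\Gamma$. Since $\Sigma$ is bi-Lipschitz, \eqref{eq:local} gives
\[
z(\omega)=z(\omega')+O(\delta),\qquad\langle\theta(\omega),\theta(\omega')\rangle=\langle\omega,\omega'\rangle+O(\delta).
\]
Let $A$ be the matrix with columns $\theta(e_1),\theta(e_2),\theta(e_3)$. Then $A^\top A=I+O(\delta)$, so the polar decomposition gives $\lambda\in\mathrm O(3)$ with $A=\lambda+O(\delta)$. Also $A^\top\theta(\omega)=\omega+O(\delta)$, whence $\theta(\omega)=\lambda\omega+O(\delta)$. The pair $(z(e_1),\lambda)$ works.
\end{proof}

\section{Convergence to the Laplace--Beltrami spectrum at the optimal rate}\label{sec:rate}

We now turn $F$ into an estimator. Put
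\[
\eta=\sigma^4/\sqrt N,
\]
and let $R$ be a known radius with $\M\subset\{\|x\|<R\}$. For a polynomial $g$ on $\R^m$, set $\tilde g(y)=\mathbb E\,g(y+\mathrm i\sigma\xi')$, where $\xi'$ is an independent standard Gaussian vector. This is a real polynomial in $y$. Every nonconstant monomial in $\xi+\mathrm i\xi'$ has mean zero, so $\mathbb E\,\tilde g(y_1)=\mathbb E\,g(Px_1)$. Applying this to each entry $g$ of $\Psi\Psi^\top$ and averaging over the sample gives an unbiased estimate $\widehat H$ of $H$, as in \cite{GMSS}.

Let $\widehat\Pi$ be the spectral projector of $\widehat H$ for the eigenvalues at most $\eta^{1/2}$. Define $\widehat F$ by \eqref{eq:F} with $\widehat\Pi$ in place of $\Pi$. Let $\widehat\Lambda(x)$ be the spectral projector of the Hessian $\nabla^2\widehat F(x)$ for the eigenvalues at least $\eta^{1/4}$. Our estimator is the ridge
\begin{equation}\label{eq:Mhat}
\widehat\M=\big\{x\in V:\ \|x\|\le R,\quad\widehat F(x)\le\eta,\quad\widehat\Lambda(x)\nabla\widehat F(x)=0\big\}.
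\end{equation}
It makes no use of $Z$, $q$, $p$ or $\mu$. Below, submanifolds of $V$ carry the induced metric, $\lambda_i$ denotes the $i$-th Laplace--Beltrami eigenvalue counted with multiplicity, and $\mathsf h_t$ denotes the heat kernel.

\begin{theorem}\label{thm:rate}
Let $c$ and $\mu$ be as in Theorem~\ref{thm:quartic}. For every $A\ge1$ there is $\eta_0>0$ such that the following holds with probability at least $1-C/A^2$ whenever $\eta\le\eta_0$. The set $\widehat\M$ is a compact smooth $K$-invariant manifold, and there is a $K$-equivariant diffeomorphism $\Theta\colon\M\to\widehat\M$ such that
\begin{align}
\|\Theta-\mathrm{id}\|_{C^1(\M)}&\le CA\,\frac{\sigma^4}{\sqrt N},\label{eq:r1}\\
|\lambda_i(\widehat\M)-\lambda_i(\M)|&\le CA\,\frac{\sigma^4}{\sqrt N}\,\lambda_i(\M)\qquad\text{for all }i,\label{eq:r2}\\
\sup_{x,x'\in\M}\big|\mathsf h^{\widehat\M}_t(\Theta x,\Theta x')-\mathsf h^{\M}_t(x,x')\big|&\le C_tA\,\frac{\sigma^4}{\sqrt N}\qquad\text{for all }t>0.\label{eq:r3}
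\end{align}
The constants $C$ and $C_t$ do not depend on $A$, $N$, $\sigma$ or $i$. The bound \eqref{eq:r2} also holds for the eigenvalues within each isotypic component of the action of $K$.
\end{theorem}

\begin{proof}
We estimate the quartic, then its ridge, and then the spectrum.\\

\noindent\underline{Step 1:} Each entry of $\widehat H$ is an average of $N$ independent terms. Each term is a fixed polynomial of degree at most four in $(y_i,\sigma)$, so its variance is at most $C\sigma^8$. By Chebyshev's inequality, $\|\widehat H-H\|\le A\eta$ with probability at least $1-C/A^2$. We work on this event, with $\eta$ small in terms of $A$.

The threshold $\eta^{1/2}$ exceeds $A\eta$ and is less than half the smallest positive eigenvalue of $H$. Hence $\widehat\Pi$ has the same rank as $\Pi$, and $\|\widehat\Pi-\Pi\|\le CA\eta$. It follows that the coefficients of $\widehat F-F$ are $O(A\eta)$. By the triangle inequality in $L^2(K)$, also $|\widehat F^{1/2}-F^{1/2}|\le CA\eta$ for $\|x\|\le R$. Together with \eqref{eq:main}, this gives
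\begin{equation}\label{eq:tubes}
\{\dist(\cdot,\M)\le C^{-1}\eta^{1/2}\}\ \subseteq\ \{\|x\|\le R,\ \widehat F\le\eta\}\ \subseteq\ \{\dist(\cdot,\M)\le C\eta^{1/2}\}.
\end{equation}

\noindent\underline{Step 2:} By \eqref{eq:main}, at each $x\in\M$ we have $\nabla F(x)=0$. Moreover the Hessian $\nabla^2F(x)$ has kernel $T_x\M$, and its other eigenvalues are at least $C^{-1}$. For a quartic $G$ near $F$ and a point $x$ in a fixed small tube around $\M$, let $\Lambda_G(x)$ be the spectral projector for the $\dim V-d$ largest eigenvalues of $\nabla^2G(x)$. Because of the spectral gap, it is smooth in $(x,G)$. On the larger tube in \eqref{eq:tubes}, the remaining $d$ eigenvalues of $\nabla^2\widehat F$ are $O(\eta^{1/2})$. So $\widehat\Lambda=\Lambda_{\widehat F}$ there.

For $x\in\M$ and $v$ in the normal space $N_x\M$, consider the equation
\begin{equation}\label{eq:ift}
\Lambda_F(x)\,\Lambda_G(x+v)\,\nabla G(x+v)=0
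\end{equation}
in $N_x\M$. If $v$ and $G-F$ are small, then $\Lambda_F(x)$ is injective on the range of $\Lambda_G(x+v)$. In that case \eqref{eq:ift} is equivalent to $\Lambda_G(x+v)\nabla G(x+v)=0$. At $(v,G)=(0,F)$ the equation holds, and its derivative in $v$ is the invertible map $\nabla^2F(x)|_{N_x\M}$. By the implicit function theorem and compactness, \eqref{eq:ift} has a unique solution $v(x,G)$ in a ball of fixed radius. This solution is smooth in $(x,G)$, and $v(x,F)=0$.

Put $\Theta(x)=x+v(x,\widehat F)$. Smoothness in $G$ gives \eqref{eq:r1}, so $\Theta$ is an embedding. Its image lies in the smaller tube of \eqref{eq:tubes}, and hence in $\widehat\M$. Conversely, every point of $\widehat\M$ lies in the larger tube and solves \eqref{eq:ift}, so it lies in the image. Since $F$ and $\widehat F$ are $K$-invariant, uniqueness of $v$ makes $\Theta$ equivariant.\\

\noindent\underline{Step 3:} By \eqref{eq:r1}, the pullback under $\Theta$ of the metric of $\widehat\M$ lies between $1-CA\eta$ and $1+CA\eta$ times the metric of $\M$. So every Rayleigh quotient changes by a factor $1+O(A\eta)$, and the min--max principle gives \eqref{eq:r2}. Pullback by an equivariant map preserves isotypic components, so the same argument applies within each.

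Finally, the maps $x\mapsto x+v(x,G)$ induce a smooth family of metrics on $\M$, indexed by the finite-dimensional parameter $G$. For $t>0$, the heat kernel of a smooth family of metrics on a closed manifold is smooth in the parameter \cite[Section 2.7]{BGV}. This gives \eqref{eq:r3}.
\end{proof}

The squared diffusion distance is $\mathsf h_{2t}(x,x)+\mathsf h_{2t}(x',x')-2\mathsf h_{2t}(x,x')$, so it is recovered at the same rate. The isotypic components correspond to the blocks of the $K$-invariant graph Laplacian in \cite{HK}. The trivial component describes the conformation space $\M/K$.

We next show that the exponents cannot be improved. Part (a) below holds for every $\M$ and allows arbitrary competing ensembles. It does not conflict with the three-moment theorem of \cite{BBEKKS}, where the competitors are single orbits. Part (b) stays inside the class of Theorem~\ref{thm:rate}.

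\begin{theorem}\label{thm:lower}
The following statements hold in both models. They remain true if $P$ in \eqref{eq:data} is replaced by any linear map on $V$, including the identity.
\begin{enumerate}[(a)]
\item Let $\M$ be as in Theorem~\ref{thm:quartic}, let $\mu$ be a $K$-invariant law with support $\M$, and let $r>0$. There is a compactly supported $K$-invariant law $\mu'$ with the same first three moments whose support contains a point at distance greater than $r$ from $\M$. The total variation distance between the laws of $(y_1,\dots,y_N)$ under $\mu$ and $\mu'$ is at most $C\sqrt N/\sigma^4$.
\item Let $Z=\mathbb S^q$ with $q\ge1$, let $p=1$, and assume \eqref{eq:channels}. For $c$ in a nonempty open set there are generic maps $c^t$, depending smoothly on small $t\ge0$ with $c^0=c$, and laws $\mu_t$ with smooth positive densities on $\M_t=K\cdot c^t(Z)$, with the following property. For all $N$ and $\sigma\geq1$, every estimator of $\M_t$ has Hausdorff error at least
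\[
C^{-1}\min\{1,\sigma^4/\sqrt N\}
\]
with probability at least $1/4$ under some $\mu_t$. The same lower bound holds for the largest relative error of any estimator of the nonzero eigenvalues $\lambda_i(\M_t)$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Let $E$ be the affine span of $\M$, and choose $x_0\in E$ with $\dist(x_0,\M)>r$. Let $\mathsf m(x)$ be the vector of monomials of degrees one to three in affine coordinates on $E$. Let $\mathcal C$ be the convex hull of $\mathsf m(E)$.

We claim that $\int\mathsf m\,d\mu$ is interior to $\mathcal C$. Otherwise a supporting hyperplane gives a nonconstant polynomial of degree at most three that is nonnegative on $E$ and vanishes on $\M$. Such a polynomial is quadratic, and its zero set is a proper affine subspace of $E$. This contradicts the choice of $E$.

Hence $\int\mathsf m\,d\mu=\varepsilon\,\mathsf m(x_0)+(1-\varepsilon)\mathsf m'$ for some $0<\varepsilon<1$ and $\mathsf m'\in\mathcal C$. This gives a finitely supported law with an atom at $x_0$ and the same three moments as $\mu$. Its average $\mu'$ over $K$ has the same three moments too, because $\mu$ is invariant. The total variation bound follows from Lemma~\ref{lem:tv} below.\\

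(b) Extend $c$ affinely to $\R^{q+1}$. We require that $c$ be generic and that $\Sigma$ embed $\{\|z\|\le2\}\times\Omega$. The second requirement also holds generically, by Whitney's count, since $S\ge11(d+1)$. Put
\[
T_t=\operatorname{diag}\big((1+t)^{-1/2},(1-t)^{-1/2},1,\dots,1\big),\qquad c^t=c\circ T_t .
\]
For small $t$, the map $c^t$ is still generic. Let $z$ have density $1+\frac{q+3}2\,t\,(z_1^2-z_2^2)$ with respect to the uniform law on $\mathbb S^q$. Let $\mu_t$ be the law of $\kappa\cdot c(T_tz)$, where $\kappa$ is Haar distributed and independent of $z$.

Under the uniform law, $z_1^2(z_1^2-z_2^2)$ has mean $2/((q+1)(q+3))$. Together with the symmetries of the density, this gives
\[
\mathbb E\,zz^\top=\frac1{q+1}\operatorname{diag}(1+t,1-t,1,\dots,1).
\]
The moments of odd order vanish. So the first three moments of $T_tz$, and hence of $\mu_t$, do not depend on $t$. Both the density and the map $T_t$ move by $O(t)$, so the centered $k$-th moment tensors of $P_*\mu_t$ and $P_*\mu_0$ differ by at most $tC^k$. By Lemma~\ref{lem:tv}, the total variation distance between the two laws of the sample is at most $Ct/\eta$. This is at most $1/2$ when $t$ is a small constant multiple of $\min\{1,\eta\}$. Any test between $\mu_0$ and $\mu_t$ then errs with probability at least $1/4$ under one of them. It remains to show that the two targets are at least $C^{-1}t$ apart.

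Since $\Sigma$ is bi-Lipschitz, $\dist(c(T_te_1),\M_0)\ge C^{-1}\dist(T_te_1,\mathbb S^q)\ge C^{-1}t$. This settles the Hausdorff bound. For the eigenvalues, Weyl's law gives
\[
\lim_{i\to\infty}\frac{\lambda_i(\M_t)}{\lambda_i(\M_0)}=\left(\frac{\Vol\M_0}{\Vol\M_t}\right)^{2/d}.
\]
So it suffices that $\frac{d}{dt}\Vol\M_t\ne0$ at $t=0$. This condition is open among the maps $c$ with the embedding property, and generic maps are dense. We therefore need only one example with the embedding property.

Start from any map $z\mapsto x_0+Ez$ with that property, where now $E$ denotes a linear map. Put $U_\tau=\operatorname{diag}(e^\tau,e^{-\tau},1,\dots,1)$ and consider $c(z)=x_0+\varepsilon EU_\tau z$. For bounded $\tau$ and small $\varepsilon>0$ it has the embedding property. The function $\varepsilon^{-q}\Vol(K\cdot c(Z))$ extends smoothly to $\varepsilon=0$. There it is a positive multiple of the area of the ellipsoid $E^\perp U_\tau\mathbb S^q$, where the injective map $E^\perp$ is the component of $E$ normal to the orbit $K\cdot x_0$ at $x_0$. This area is unbounded as $\tau\to\infty$, so its derivative is nonzero at some $\tau$. Since $T_t=U_{-t/2}+O(t^2)$, this $\tau$ and a small $\varepsilon$ give the example.
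\end{proof}

In part (b), the manifold $\M_t$ and the matrix $H$ vary smoothly with $t$, and $H$ has constant rank $\dim\A_2$. The constants in the proof of Theorem~\ref{thm:rate} are therefore uniform for small $t$, and the upper and lower bounds match on this family. We finish with the moment comparison used above, which is standard in multi-reference alignment \cite{BNR,BBKNPW}.

\begin{lemma}\label{lem:tv}
Let $\pi_0$ and $\pi_1$ be laws on $\R^m$ with the same first three moments, supported within distance $r$ of their common mean. Suppose that the differences $\Delta_k$ of their centered $k$-th moment tensors satisfy $\|\Delta_k\|\le tb^k$ for all $k$. Add Gaussian noise of level $\sigma\ge1$ to $N$ independent draws from each. Then the two samples are within $C(r,b)\,t\sqrt N/\sigma^4$ in total variation.
\end{lemma}

\begin{proof}
Translate so that the mean is zero. Let $\varphi$ be the density of the noise and put $f_i=\pi_i*\varphi$. Jensen's inequality gives $f_0\ge e^{-r^2/(2\sigma^2)}\varphi$. With $\pi=\pi_1-\pi_0$, a Gaussian integral yields
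\[
\int\frac{(f_1-f_0)^2}{\varphi}=\iint e^{\langle y,y'\rangle/\sigma^2}\,d\pi(y)\,d\pi(y')=\sum_{k\ge4}\frac{\|\Delta_k\|^2}{k!\,\sigma^{2k}}\le\frac{e^{b^2}t^2}{\sigma^8}.
\]
So the $\chi^2$ divergence of $f_1$ from $f_0$, and hence the Kullback--Leibler divergence, is at most $Ct^2\sigma^{-8}$. The latter adds over independent draws, and Pinsker's inequality completes the proof.
\end{proof}

\section{Concluding remarks}

We have shown that the diffusion geometry of a generic band-limited $K$-invariant manifold can be recovered after projection and arbitrarily strong noise. Theorem~\ref{thm:quartic} identifies the manifold as the zero set of a quartic computed from four moments. As in \cite{HK}, the group enters through an integral over orbits, but here the integrand is a system of equations and not an affinity. Theorems~\ref{thm:rate} and \ref{thm:lower} show that order $\sigma^8/\varepsilon^2$ observations give accuracy $\varepsilon$ in the manifold and its whole spectrum, and that in general fewer do not.

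Three questions remain. The first concerns the constants, which depend on $c$ and $\mu$ and which we have not quantified. They may be large, especially when $\mu$ is concentrated on a small part of $\M$, and we have not optimized $C_0$. The second is computational. Finding a point of the ridge \eqref{eq:Mhat} is a nonconvex problem, and we make no claim about its running time. The third concerns fewer shells. In model (T), the identity $\W_S\W_S=\A_2$ requires $m^2\ge\dim\A_2\asymp p^qL^3$, so \eqref{eq:channels} has the best order this method allows. We do not know how many moments are needed below that threshold.

\end{document}
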